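\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\UMM}{\mathrm{UMM}}
\newcommand{\CT}{\mathrm{CT}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mep}{mep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The computational complexity of the uniformly mixed Markov e-value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Vovk showed that the optimal e-value for testing exchangeability
  against the uniform mixture of Markov chains
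  can be computed in linear time for binary data.
  He asked how the cost depends, in general,
  on the length $N$ of the data and the number $k$ of letters.
  We show that the e-value is easy to approximate and hard to compute.
  A randomized algorithm, running in expected time polynomial in $N$, $\log k$, and $1/\epsilon$,
  outputs an exactly valid e-value whose e-power is within $\epsilon$ of the optimum.
  It combines recent algorithms for contingency tables
  with a new sharp lower bound on the mean number of spanning trees of a random table.
  Exact computation takes $O(N)$ arithmetic operations
  if $k$ is at most a small constant times $\log N/\log\log N$.
  In general it is \#P-hard,
  and under the exponential time hypothesis it is impossible in polynomial time
  once $k$ may grow faster than $\log N$.
\end{abstract}

\section{Introduction}

The optimal e-value for testing exchangeability against a simple alternative
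is the likelihood of the data divided by its average over all permutations of the data
\cite{Vovk,Koning}.
The difficulty lies in the average, which has $N!$ terms.
Vovk \cite{Vovk} evaluated it for binary data and the uniform mixture of Markov chains,
and called the result the uniformly mixed Markov (UMM) e-variable.
In \cite[Sect.~7]{Vovk} he asked for its computational complexity
as a function of $N$ and the number $k$ of letters.
That question is our subject.

There are efficient e-values for large $k$, but they avoid the average at a price.
Vovk's lower benchmarks, which follow Ramdas et al.\ \cite{Ramdas},
replace it by a maximum likelihood and can lose a factor of $k!$.
Monte Carlo e-values \cite{Koning,Dombowsky} compare the data with $S$ random permutations
and never exceed $S+1$,
whereas the optimal e-value can be exponentially large in $N$.

In Sect.~\ref{sec:UMM} we write the average as a sum over contingency tables,
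each weighted by its number of spanning trees.
Without the weights, such sums have been known since 2026
to be approximable in polynomial time \cite{OpenAI-count,OpenAI-sample,ChenLiu}.
The weights express a connectivity constraint,
of the kind that separates Hamiltonian cycles from perfect matchings.
In Sect.~\ref{sec:trees} we prove that here the constraint
costs a factor of at most $k$, whatever the letter counts are.
This leads, in Sect.~\ref{sec:approximate}, to a randomized algorithm
that runs in expected polynomial time, is exactly valid,
and loses an arbitrarily small additive amount of e-power.

Section~\ref{sec:exact} turns to exact computation.
A linear number of arithmetic operations suffices
for $k$ up to a small multiple of $\log N/\log\log N$.
The general problem is \#P-hard,
and under the exponential time hypothesis it needs time exponential in $k$.
Both lower bounds rest on a reduction, given in Sect.~\ref{sec:walls},
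that extracts the number of tables with arbitrary margins from UMM e-values.
For \#P-hardness we combine it with a recent theorem of Liu and Meng \cite{LiuMeng}.
Section~\ref{sec:conclusion} lists what remains open.

Appendix~\ref{app:ETH} completes the proof of the exponential lower bound.
Appendix~\ref{app:order} shows that, for binary data,
the corresponding e-value for testing one Markov order against the next
is computable exactly in polynomial time, however large the order.

\section{The UMM e-variable for a finite observation space}
\label{sec:UMM}

The \emph{observation space} $\mathbf{Z}$ consists of $k\ge2$ letters,
and the data form a sequence $\omega\in\mathbf{Z}^N$, $N\ge2$.
We write $n_u$ for the number of occurrences of the letter $u$,
$N_{uv}$ for the number of times $u$ is immediately followed by $v$,
and $F$ and $L$ for the first and last letters.
Let $V$ be the set of letters that occur, $d:=\lvert V\rvert$, and $n:=(n_u)_{u\in V}$.
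The \emph{block} $[\omega]$ is the set of all rearrangements of $\omega$.

A function $E:\mathbf{Z}^N\to[0,\infty)$ is an \emph{exchangeability e-variable}
if its mean over each block is at most 1.
Its \emph{e-power} under a probability measure $Q$ is $\int\ln E\,\mathrm{d}Q$.
The largest possible e-power, $\mep(Q)$, is attained by
\begin{equation}\label{eq:optimal}
  E(\omega)=\lvert[\omega]\rvert\,\frac{Q(\{\omega\})}{Q([\omega])};
\end{equation}
see \cite[Lemma~3.2]{Vovk}, whose proof applies to any finite $\mathbf{Z}$.

Our alternative $Q$ draws the $k$ rows of a transition matrix independently
and uniformly from the probability simplex,
draws the first letter uniformly,
and then runs the Markov chain.
The \emph{UMM e-variable} $\UMM$ is \eqref{eq:optimal} for this $Q$.
Dropping the denominator $Q([\omega])$ gives the exchangeability lower benchmark of \cite{Vovk}.
As $Q$ is invariant under renaming the letters,
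this loses a factor of at least $k!$ whenever the $k$ counts are distinct.

A \emph{table} is a matrix of nonnegative integers.
Let $\MM(r,c)$ be the set of tables with row sums $r$ and column sums $c$,
and let $\CT(r,c):=\lvert\MM(r,c)\rvert$.
We regard $M\in\MM(n,n)$ as a digraph on $V$ with $M_{uv}$ distinguishable darts from $u$ to $v$.
Fix a root in $V$, and let $T(M)$ be the number of spanning trees directed towards the root.
Two classical facts will be needed \cite[Chap.~VI]{Tutte}.
By the Matrix-Tree theorem, $T(M)$ is the determinant of $\diag(n)-M$
with the row and column of the root deleted.
By the BEST theorem, the number of Eulerian circuits is $T(M)\prod_{u\in V}(n_u-1)!$;
in particular, $T(M)$ does not depend on the root.
Set
\begin{equation}\label{eq:W}
  g(M):=\sum_{(u,v):\,M_{uv}>0}(n_u+k-1),
  \qquad
  W(n):=\sum_{M\in\MM(n,n)}g(M)\,T(M).
\end{equation}

\begin{lemma}\label{lem:formula}
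  Let $w(\omega):=(n_L+k-1)\prod_{u,v}N_{uv}!$. Then
  \begin{equation}\label{eq:formula}
    \UMM(\omega)=\frac{N!\,w(\omega)}{W(n)\prod_{u\in V}n_u!\,(n_u-1)!}.
  \end{equation}
  Moreover, $1/N!\le\UMM(\omega)\le N!$.
\end{lemma}

This is the calculation of \cite[Sect.~4]{Vovk} carried out for general $k$;
the count of sequences that it uses goes back to Whittle \cite{Whittle}.
It reduces our problem to that of finding $W(n)$.

\begin{proof}
  Dirichlet's integral gives
  \[
    Q(\{\omega\})=\frac1k\prod_{u\in\mathbf{Z}}
    \frac{(k-1)!\prod_v N_{uv}!}{(\sum_v N_{uv}+k-1)!}.
  \]
  The sum $\sum_v N_{uv}$ is $n_u$ for $u\ne L$ and $n_L-1$ for $u=L$.
  Hence $Q$ is proportional to $w$ on each block.

  Attach to $\omega$ the triple $(M,L,F)$,
  where $M\in\MM(n,n)$ is the table $(N_{uv})$ with one more dart from $L$ to $F$.
  Conversely, fix a triple with $M_{LF}>0$ and mark one dart from $L$ to $F$.
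  Cutting the Eulerian circuits of $M$ at the marked dart
  produces each sequence with this triple exactly $\prod_{u,v}N_{uv}!$ times.
  The sum of $w$ over these sequences is therefore $(n_L+k-1)T(M)\prod_u(n_u-1)!$,
  and its sum over the block is $W(n)\prod_u(n_u-1)!$.
  Since the block has $N!/\prod_u n_u!$ elements, we obtain \eqref{eq:formula}.
  The bounds follow from $k\le w\le(N+k-1)(N-1)!\le k\,N!$.
\end{proof}

\section{Spanning trees of a random table}
\label{sec:trees}

Number the letters in $V$ so that $n_1\le\dots\le n_d$,
take $d$ as the root, and set $\Pi:=n_1\cdots n_{d-1}$.
There are $\Pi$ ways to choose one outgoing dart at each vertex other than the root,
and $T(M)$ of them are trees.
Many tables have no trees at all,
but on average at least one choice in $d$ is a tree.

\begin{theorem}\label{thm:trees}
  If $1\le n_1\le\dots\le n_d$ and $M$ is uniformly distributed on $\MM(n,n)$, then
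  \[
    \Pi/d\le\E\,T(M)\le\Pi.
  \]
  The lower bound is attained when $n_1=\dots=n_d$.
\end{theorem}

Comparing connected structures with unrestricted ones is a familiar route to approximate counting;
Dyer, Frieze, and Jerrum \cite{DFJ} took it for Hamiltonian cycles in dense graphs.
For digraphs obtained by pairing half-darts uniformly at random,
the mean number of trees is known exactly (see, e.g., \cite{CreedCryan}).
That distribution weights $M$ by $1/\prod M_{uv}!$ and is very far from the uniform one.

The proof needs the following special case of Efron's monotonicity theorem \cite{Efron}.

\begin{lemma}\label{lem:Efron}
  Let $s_1,\dots,s_d$ be nonnegative integers,
  and let $X$ be uniformly distributed on the integer vectors
  with $0\le X_u\le s_u$ for all $u$ and $\sum_u X_u=t$.
  Then each $\E X_u$ is nondecreasing in $t\in\{0,\dots,\sum_u s_u\}$.
\end{lemma}

\begin{proof}
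  The probability $p_t(x)$ of $X_u=x$ is proportional to $\beta(t-x)$ for $0\le x\le s_u$,
  where $\beta$ is the convolution of the indicators of $\{0,\dots,s_v\}$, $v\ne u$.
  Such a convolution is log-concave and has no internal zeros.
  Therefore $p_{t+1}(x')p_t(x)-p_{t+1}(x)p_t(x')\ge0$ for $x<x'$.
  Multiplying by $x'-x$ and summing over all such pairs
  gives the increment of $\E X_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
  The upper bound is clear.
  Let $D_j=D_j(M)$ be the number of ways to choose one outgoing dart at each of $1,\dots,j$
  without creating a directed cycle (loops count as cycles).
  Thus $D_0=1$ and $D_{d-1}=T(M)$.
  It suffices to prove
  \begin{equation}\label{eq:step}
    \E D_j\ge\frac{d-j}{d-j+1}\,n_j\,\E D_{j-1},
    \qquad j=1,\dots,d-1,
  \end{equation}
  since the product of the fractions is $1/d$.

  Fix $j$.
  A \emph{selection} is a cycle-free choice of darts at $1,\dots,j-1$
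  together with an arbitrary dart at $j$.
  Follow the chosen darts starting from $j$.
  After one or more steps we arrive, for the first time, at a vertex $v\ge j$,
  which we call the \emph{exit}.
  Let $H_v$ be the number of selections with exit $v$.
  A selection contains a cycle if and only if its exit is $j$, and so
  \begin{equation}\label{eq:H}
    \sum_{v=j}^d H_v=n_jD_{j-1},
    \qquad
    D_j=n_jD_{j-1}-H_j.
  \end{equation}

  Classifying selections by the vertex $u$ from which the exit is entered, we get
  \begin{equation}\label{eq:linear}
    H_v=\sum_{u=1}^j G_u M_{uv},
    \qquad v\ge j.
  \end{equation}
  Here $G_u$ counts the choices of darts at $\{1,\dots,j\}\setminus\{u\}$
  that have no cycle within $\{1,\dots,j-1\}$
  and lead from $j$ to $u$ through vertices smaller than $j$
  (by the empty path if $u=j$).
  These conditions do not distinguish between darts pointing to different vertices in $\{j,\dots,d\}$,
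  and the number of such darts at a vertex $u'$ is $n_{u'}-\sum_{v'<j}M_{u'v'}$.
  Hence $G_u\ge0$ is the same for all $v$
  and is determined by the first $j-1$ columns of $M$.

  Now let $v>j$ and condition on all columns except $j$ and $v$.
  This fixes the numbers $G_u$ and $s_u:=M_{uj}+M_{uv}$.
  Column $j$ has the distribution of Lemma~\ref{lem:Efron} with $t=n_j$,
  and column $v$ has it with $t=n_v\ge n_j$.
  The conditional mean of $M_{uj}$ is thus at most that of $M_{uv}$, for every $u$.
  By \eqref{eq:linear}, $\E H_j\le\E H_v$.
  The first equality in \eqref{eq:H} now gives $\E H_j\le n_j\E D_{j-1}/(d-j+1)$,
  and the second gives \eqref{eq:step}.
  When all counts are equal, each of these inequalities is an equality.
\end{proof}

\begin{remark}
  It is essential that all transitions are allowed.
  If the darts are confined to a given digraph and $n=(1,\dots,1)$,
  the tables are its cycle covers, and $\sum_M T(M)$ is its number of Hamiltonian cycles.
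  It is then NP-hard even to decide whether this sum is positive.
\end{remark}

\section{An efficient randomized algorithm}
\label{sec:approximate}

We use two results of 2026 as black boxes.
In both, the dimensions and the margins $r,c$ are arbitrary and are part of the input.
\begin{itemize}
\item
  There is a randomized algorithm that, in time polynomial in the input size and $1/\epsilon$,
  estimates $\CT(r,c)$ with relative error at most $\epsilon$
  with probability at least $7/8$
  (\cite{OpenAI-count}; see also \cite[Appendix~C.9]{ChenLiu}).
\item
  A uniformly distributed element of $\MM(r,c)$
  can be generated in expected polynomial time \cite{OpenAI-sample}.
\end{itemize}
Algorithm~\ref{alg:UMM} estimates $W(n)$
as the number of tables times a sample mean of $gT$.
Its last two lines turn the estimate into a valid e-value.

\begin{algorithm}[bt]
  \caption{A randomized UMM e-value}
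  \label{alg:UMM}
  \begin{algorithmic}[1]
    \Require $k$, $\omega\in\mathbf{Z}^N$, and rational $\epsilon,\delta\in(0,1)$.
    \State Compute $n$, $d$, and $w(\omega)$; set $\eta:=\min\{\delta,\epsilon/(40\,N!^2)\}$.
    \For{$i=1,\dots,2\lceil4\ln(1/\eta)\rceil+1$}
      \State Find an estimate $C_i$ of $\CT(n,n)$ with target relative error $\epsilon/20$.
      \State Draw $\lceil3200\,d^2/\epsilon^2\rceil$ independent uniform tables $M\in\MM(n,n)$.
      \State $W_i:=C_i\times{}$(the mean of $g(M)T(M)$ over these tables).
    \EndFor
    \State Let $E$ be \eqref{eq:formula} with $W(n)$ replaced by the median of the $W_i$
      ($1/0:=\infty$).
    \State Replace $E$ by the nearest point of $[1/N!,N!]$.
    \State \textbf{return} $\widehat E:=(1-\epsilon/2)E$.
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:approximate}
  Algorithm~\ref{alg:UMM} runs in expected time polynomial in
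  $N$, $\log k$, $1/\epsilon$, and $\log(1/\delta)$.
  For every $\omega$, with probability at least $1-\delta$,
  \begin{equation}\label{eq:accuracy}
    e^{-\epsilon}\,\UMM(\omega)\le\widehat E\le\UMM(\omega).
  \end{equation}
  Moreover, for every $\omega$,
  \begin{equation}\label{eq:means}
    \E\widehat E\le\UMM(\omega),
    \qquad
    \E\ln\widehat E\ge\ln\UMM(\omega)-\epsilon.
  \end{equation}
  The probability and the expectations refer to the coin tosses of the algorithm.
\end{theorem}

By the first inequality in \eqref{eq:means},
$\widehat E$ has expectation at most 1 under every exchangeable probability measure,
with no error term.
By the second, its e-power under $Q$ is at least $\mep(Q)-\epsilon$.

\begin{proof}
  Each row of $M$ has between 1 and $d$ nonzero entries.
  Hence $G\le g(M)\le dG$, where $G:=\sum_{u\in V}(n_u+k-1)$.
  For uniform $M$ and $Y:=g(M)T(M)$ we have $Y\le dG\Pi$,
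  while Theorem~\ref{thm:trees} gives $\E Y\ge G\Pi/d$.
  It follows that $\E Y^2\le d^2(\E Y)^2$.
  By Chebyshev's inequality,
  the sample mean has relative error at most $\epsilon/20$ with probability at least $7/8$.
  Since $W(n)=\CT(n,n)\,\E Y$,
  we have $\lvert\ln(W_i/W(n))\rvert\le\epsilon/4$ with probability at least $3/4$.
  By Hoeffding's inequality,
  the median satisfies the same bound with probability at least $1-\eta$.

  Let $\rho:=\widehat E/\UMM(\omega)$.
  As $e^{-0.7\epsilon}\le1-\epsilon/2\le e^{-\epsilon/2}$
  and $\UMM(\omega)\in[1/N!,N!]$,
  with probability at least $1-\eta$ we have
  $e^{-0.95\epsilon}\le\rho\le e^{-\epsilon/4}$.
  This proves \eqref{eq:accuracy}.
  We always have $1/(2\,N!^2)\le\rho\le N!^2$, and therefore
  \[
    \E\rho\le e^{-\epsilon/4}+\epsilon/40\le1,
    \qquad
    \E\ln\rho\ge-0.95\epsilon-\eta\ln(2\,N!^2)\ge-\epsilon.
  \]
  Finally, $d\le N$, $T(M)$ is a determinant of order $d-1$,
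  and the number of rounds is $O(N\log N+\log(1/\epsilon)+\log(1/\delta))$.
\end{proof}

The proof also shows that $W(n)$ is within a factor of $d$ of $G\Pi\,\CT(n,n)$.
Thus the UMM e-variable is governed by the same quantity
as Good's Bayes factor for independence under the uniform prior \cite{Good},
the number of tables with given margins.

\section{Exact computation}
\label{sec:exact}

Now we ask for $\UMM(\omega)$ as a rational number.
The \emph{exponential time hypothesis} (ETH) states that, for some $\gamma>0$,
3-SAT with $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$ \cite{IPZ}.

\begin{theorem}\label{thm:exact}
  \leavevmode
  \begin{enumerate}
  \item[\textup{(a)}]
    $\UMM(\omega)$ can be computed using $O(N)+2^{O(k\log k)}\log N$ arithmetic operations
    on integers of length polynomial in $N$ and $k$.
    This is $O(N)$ when $k\le c_0\log N/\log\log N$, for a suitable constant $c_0>0$.
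  \item[\textup{(b)}]
    Computing $\UMM(\omega)$ is \#P-hard under polynomial-time Turing reductions,
    even if all $k$ letters occur in $\omega$.
  \item[\textup{(c)}]
    Assume ETH.
    There is $\gamma>0$ such that $\UMM(\omega)$
    cannot be computed in time $2^{\gamma k}N^{O(1)}$.
    If $K(N)/\log N\to\infty$,
    it cannot be computed in polynomial time on the inputs with $k\le K(N)$.
  \end{enumerate}
\end{theorem}

For part (a) we extract coefficients by repeated halving, as in \cite{BostanMori}.

\begin{proof}[Proof of part \textup{(a)}]
  Everything in \eqref{eq:formula} except $W(n)$ takes $O(N+k^2)$ operations.
  Write $T(M)=\sum_\tau\prod_{(u,v)\in\tau}M_{uv}$,
  where $\tau$ ranges over the at most $d^d$ trees on $V$ directed towards the root.
  For each $\tau$ and each cell $(L,F)$
  we need the sum of $\prod_{(u,v)\in\tau}M_{uv}$ over the $M\in\MM(n,n)$ with $M_{LF}>0$.
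  This is the coefficient of $x^ny^n$ in a product with one factor for each cell $(u,v)$.
  With $\mu:=x_uy_v$, the factor is $\mu/(1-\mu)^2$ for the cells of $\tau$,
  $\mu/(1-\mu)$ for $(L,F)$ if it is not in $\tau$,
  and $1/(1-\mu)$ otherwise.

  So we need the coefficient of a monomial $z^\alpha$ in $P(z)/\prod_j(1-\mu_j)$.
  There are $2d$ variables, each occurs in at most $2d$ of the monomials $\mu_j$,
  and each has degree at most $2d$ in $P$.
  Multiply the numerator and denominator by $\prod_j(1+\mu_j)$,
  so that all exponents in the denominator become even.
  In the numerator keep only the terms whose exponent vector is congruent to $\alpha$ modulo 2.
  Then halve all exponents and $\alpha$, rounding down.
  This preserves the required coefficient, the denominator, and the degree bounds.
  After $O(\log N)$ rounds we have $\alpha=0$, and the answer is $P(0)$.
  Each round takes $O(d^2)(4d+1)^{2d}$ additions of integers of length $O(d^2\log N)$.
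\end{proof}

Existing hardness results for tables do not apply directly to $W(n)$,
because of the weights and because its row sums equal its column sums.
The following proposition, proved in the next section, removes both obstacles.

\begin{proposition}\label{prop:reduction}
  Let $r$ and $c$ be nonnegative integer vectors of lengths $a$ and $b$
  with common sum $m\ge1$.
  Given an oracle for $\UMM$,
  we can compute $\CT(r,c)$ in time polynomial in $a+b+m$.
  The oracle is only applied to sequences of length $N\le m^2(a+b)^{O(1)}$
  over $k=2\max(a,b)+2$ letters, all of which occur.
\end{proposition}

\begin{proof}[Proof of part \textup{(b)} of Theorem~\ref{thm:exact}]
  Computing $\CT(r,c)$ is \#P-hard under polynomial-time Turing reductions
  even when $r$ and $c$ are written in unary.
  This is \cite[Corollary~1.2]{LiuMeng};
  as reported there, it was proved independently by Panova.
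  It remains to apply Proposition~\ref{prop:reduction}.
\end{proof}

Part (c) is deduced from Proposition~\ref{prop:reduction} in Appendix~\ref{app:ETH}.

\section{Counting tables by means of e-values}
\label{sec:walls}

The function $W$ is piecewise polynomial.
An oracle lets us evaluate the polynomial of one piece at a point outside that piece.
We will find four pieces and one point
such that the alternating sum of the four values is a known multiple of $\CT(r,c)$.

\subsection*{Walls and chambers}

Consider tables with rows indexed by $I$ and columns indexed by $J$.
The margins $\partial M$ of a matrix $M$ belong to the space $\mathcal Y$
of pairs $(r,c)\in\mathbb{R}^I\times\mathbb{R}^J$ with equal sums.
For a polynomial $f$ in the entries and an integer point $y\in\mathcal Y$, set
\[
  \Phi_f(y):=\sum_{M\in\MM(y)}f(M).
\]
For $A\subseteq I$ and $B\subseteq J$, with $(A,B)\ne(\emptyset,\emptyset),(I,J)$, set
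\[
  \lambda_{A,B}(r,c):=\sum_{u\in A}r_u-\sum_{v\in B}c_v.
\]
The hyperplane $\lambda_{A,B}=0$ is a \emph{wall}.
The only other pair defining it is $(A^c,B^c)$, and $\lambda_{A^c,B^c}=-\lambda_{A,B}$.
The walls cut the set of points of $\mathcal Y$ with positive coordinates
into open cones, called \emph{chambers}.
We write $\one_X$ for the indicator matrix of a set $X$ of cells.

\begin{lemma}[\cite{DahmenMicchelli,SzenesVergne}]\label{lem:polynomial}
  For each chamber $\cc$ there is a unique polynomial $\Phi^{\cc}_f$ on $\mathcal Y$
  that agrees with $\Phi_f$ at the integer points of the closure of $\cc$.
  Its degree is at most $\lvert I\rvert\lvert J\rvert+\deg f$.
\end{lemma}

(This is the polynomiality of unimodular vector partition functions.
The weights $\prod_{u,v}\binom{M_{uv}+h_{uv}}{h_{uv}}$, which span all polynomials,
correspond to repeating the cell $(u,v)$ a further $h_{uv}$ times.)

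Let $A$ and $B$ be nonempty proper subsets, and set
\[
  \lambda:=\lambda_{A,B},\qquad
  X_+:=A\times B^c,\qquad
  X_-:=A^c\times B,\qquad
  q:=\lvert X_-\rvert.
\]
Then $\lambda(\partial M)$ is the sum of $M$ over $X_+$ minus its sum over $X_-$.
A \emph{crossing point} is a point with positive coordinates
that lies on the wall $\lambda=0$ and on no other.
It separates two chambers, $\cc_-$ and $\cc_+$, named after the sign of $\lambda$.
A table that vanishes on $X:=X_+\cup X_-$ is a pair of smaller tables,
on $A\times B$ and on $A^c\times B^c$,
and the crossing point determines a chamber for each of them.
By Lemma~\ref{lem:polynomial} for these two chambers,
there is a polynomial $\Psi_f$ on the wall that agrees with
\[
  \Phi^0_f(z):=\sum_{M\in\MM(z):\ M=0\text{ on }X}f(M)
\]
at the integer points of the wall in a conical neighbourhood of the crossing point.
If one of the smaller tables has a single row or column,
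its entries are coordinates of $z$.
In that case $\Psi_f(z)$ is the chamber polynomial of the other table,
with these coordinates substituted into $f$.

The next lemma is a case of Paradan's wall-crossing formula (see \cite{BoysalVergne}).
We prove the version that we need.

\begin{lemma}\label{lem:jump}
  For an integer point $y\in\mathcal Y$,
  \[
    \Phi_f^{\cc_+}(y)-\Phi_f^{\cc_-}(y)=
    \begin{cases}
      0&\text{if $0\le\lambda(y)<q$},\\
      (-1)^q\,\Psi_{f(\cdot-\one_{X_-})}(y+\partial\one_{X_-})&\text{if $\lambda(y)=q$}.
    \end{cases}
  \]
\end{lemma}

In words, the first jump that can be nonzero is obtained
by freezing the entries in $X_+$ at $0$ and the entries in $X_-$ at $-1$.

\begin{proof}
  Inclusion--exclusion gives, for all $f$ and all integer $z$,
  \begin{equation}\label{eq:IE}
    \sum_{S\subseteq X}(-1)^{\lvert S\rvert}\,\Phi_{f(\cdot+\one_S)}(z-\partial\one_S)=\Phi^0_f(z).
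  \end{equation}
  The right-hand side vanishes unless $\lambda(z)=0$.
  Taking $z$ deep inside $\cc_-$,
  we see that the left-hand side with $\Phi^{\cc_-}$ in place of $\Phi$ is the zero polynomial.
  So \eqref{eq:IE} remains true with $\Phi-\Phi^{\cc_-}$ in place of $\Phi$.
  Let $U$ be a convex open cone around the crossing point that meets no other wall.
  On $U$, the function $\Phi-\Phi^{\cc_-}$ is zero where $\lambda<0$
  and equals $\Phi^{\cc_+}-\Phi^{\cc_-}$ where $\lambda\ge0$.

  We use induction on $j=\lambda(y)\in\{0,\dots,q\}$, for all $f$ at once.
  First let $y\in U$ be far from the boundary of $U$.
  Apply the modified \eqref{eq:IE} to $f(\cdot-\one_{X_-})$ and $z:=y+\partial\one_{X_-}$.
  We have
  \[
    \lambda(z-\partial\one_S)=j-q+\lvert S\cap X_-\rvert-\lvert S\cap X_+\rvert,
  \]
  which is less than $j$ unless $S=X_-$.
  All terms with $S\ne X_-$ therefore vanish, and
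  \[
    (-1)^q\bigl(\Phi_f^{\cc_+}(y)-\Phi_f^{\cc_-}(y)\bigr)=\Phi^0_{f(\cdot-\one_{X_-})}(z).
  \]
  Since $\lambda(z)=j-q$, this is the required equality.
  It has been proved at all integer points of arbitrarily large balls
  in the hyperplane $\lambda=j$.
  Being a polynomial identity, it holds on the whole hyperplane.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:reduction}}

By Lemma~\ref{lem:polynomial}, $\CT(jr,jc)$ is a polynomial in $j$ of degree at most $ab$,
so it suffices to find it for $j=2,\dots,ab+2$.
Thus we may assume that no margin equals 1.
Adding zero margins, we may also assume that $a=b+1$;
this makes $a$ and $b$ coprime.

Let $\mathbf{Z}$ be the disjoint union of a set $R$ indexing $r$,
a set $C$ indexing $c$, and one more letter $0$, so that $k=a+b+1$.
Take $I=J=\mathbf{Z}$, and write $\bar x:=(x,x)$ for $x\in\mathbb{R}^{\mathbf{Z}}$.
For an arbitrary matrix $M$ with row sums $n$,
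define $T(M)$ as the determinant of the restriction of $\diag(n)-M$ to $R\cup C$,
and set $\varphi_L(M):=(n_L+k-1)T(M)$.
This is a polynomial in $M$ of degree at most $k$.
With $f_{LF}:=\varphi_L(\cdot+\one_{(L,F)})$, the definition \eqref{eq:W} becomes
\[
  W(n)=\sum_{L,F\in\mathbf{Z}}\Phi_{f_{LF}}(\bar n-\partial\one_{(L,F)}).
\]
By \eqref{eq:formula}, one query to the oracle gives $W(n)$
for any positive integer vector $n$.

\paragraph{Interpolation.}
Define the vectors $p$ and $x^{s,t}$, $s,t\in[-1,1]$, by
\begin{align*}
  p_u&:=r_u-1,& x^{s,t}_u&:=k^4r_u+k^2b+ks&&(u\in R),\\
  p_v&:=c_v-1,& x^{s,t}_v&:=k^4c_v+k^2a&&(v\in C),\\
  p_0&:=m-a-b,& x^{s,t}_0&:=k^4m+k^2ab-t.
\end{align*}
All coordinates of $x^{s,t}$ are positive.
Set $y_{LF}:=\bar p-\partial\one_{(L,F)}$.
To move off the walls, fix $\xi\in\mathcal Y$
at which the forms $\lambda_{A,B}$ take distinct nonzero values,
and set $\pi_{LF}:=\theta y_{LF}+\theta^2\xi$ for a sufficiently small $\theta>0$.
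The forms take distinct nonzero values at $\pi_{LF}$ as well.
For $s,t\in\{-1,1\}$, let $\cc_{LF}(s,t)$ be the chamber containing $\bar x^{s,t}+\pi_{LF}$.

For integer $D>2\lVert p\rVert_1+2$,
the point $D\bar x^{s,t}+y_{LF}$ lies in the closure of $\cc_{LF}(s,t)$.
Hence $W(Dx^{s,t}+p)$ is, for such $D$, a polynomial in $D$ of degree at most $k^2+k$.
Its constant term is
\[
  W^{s,t}:=\sum_{L,F}\Phi_{f_{LF}}^{\cc_{LF}(s,t)}(y_{LF}).
\]
We can find $W^{s,t}$ from $k^2+k+1$ consecutive values of $D$,
using sequences of length at most $m^2k^{O(1)}$.
The proposition will follow from the identity
\begin{equation}\label{eq:identity}
  \sum_{s,t\in\{-1,1\}}st\,W^{s,t}
  =2(-1)^k\,m\prod_{u\in R}(r_u-1)\prod_{v\in C}(c_v-1)\;\CT(r,c),
\end{equation}
in which the coefficient of $\CT(r,c)$ is nonzero.

To prove \eqref{eq:identity} we must know which walls separate the four chambers.
Given $(A,B)$, let $\sigma\in\{-1,0,1\}^{\mathbf{Z}}$ be the indicator of $A$ minus that of $B$, and set
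\[
  i:=\sum_{u\in R}\sigma_u,\quad
  j:=\sum_{v\in C}\sigma_v,\quad
  h:=\sigma_0,\quad
  \ell:=\sum_{u\in R}\sigma_ur_u+\sum_{v\in C}\sigma_vc_v+hm.
\]
Then
\begin{equation}\label{eq:lambda}
  \lambda_{A,B}(\bar x^{s,t})=k^4\ell+k^2(bi+aj+abh)+ksi-th.
\end{equation}
We have $\lvert i\rvert\le a$, $\lvert j\rvert\le b$, $ka+1<k^2$, and $3ab+1<k^2$.
So each of the first two terms, if nonzero,
exceeds in absolute value the sum of the terms after it.
The same is true of the third term when $s=\pm1$.

\paragraph{The difference in $t$.}
Fix $L$, $F$, and $s=\pm1$, and move the point $\bar x^{s,t}+\pi_{LF}$ from $t=-1$ to $t=1$.
By \eqref{eq:lambda}, it meets exactly the walls with $\ell=0$, $i=0$, $h\ne0$, and $j=-bh$.
Passing to complements we may take $h=-1$, and then
\[
  A=C\cup R',\qquad B=\{0\}\cup R'',\qquad
  R',R''\subseteq R,\qquad \lvert R'\rvert=\lvert R''\rvert=:\kappa.
\]
Along the path, $\lambda_{A,B}=t+\lambda_{A,B}(\pi_{LF})$.
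These walls are therefore crossed one at a time, in the positive direction,
and at values of $t$ that do not depend on $s$.

We apply Lemma~\ref{lem:jump} to each crossing, with $y=y_{LF}$. Here
\[
  q=(a-\kappa+1)(\kappa+1)=a+1+\kappa(a-\kappa)
\]
and $\lambda_{A,B}(\bar p)=\ell-i-j-(a+b)h=a$.
Hence $\lambda_{A,B}(y_{LF})\in\{a-1,a,a+1\}$,
and the last value occurs if and only if $(L,F)\in X_-$.
The jump is zero unless $(L,F)\in X_-$ and $\kappa\in\{0,a\}$.
Only two walls remain, $(C,\{0\})$ and $(R\cup C,R\cup\{0\})$;
both have $\ell=0$ and so are indeed crossed.

Consider the first of them.
It has $X_-=(R\cup\{0\})\times\{0\}$, so that $F=0$ and $L\in R\cup\{0\}$.
The table on $C\times\{0\}$ is a single column.
The jump is thus $(-1)^{a+1}$ times a chamber polynomial
for tables on $(R\cup\{0\})\times(R\cup C)$.
This polynomial is evaluated at the margins $y'$
with column sums $p_v$, $v\in R\cup C$,
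and with row sums $r_u-1_{\{u=L\}}$, $u\in R$.
The weight and $y'$ do not depend on $s$; only the chamber does.

\paragraph{The difference in $s$.}
Move the crossing point within its wall from $s=-1$ to $s=1$.
Each wall of the smaller tables can be written as $(A,B)$
with $A\subseteq R$ and $B\subseteq R\cup C$,
so \eqref{eq:lambda} applies with $h=0$ and $j\le0$.
Such a wall is met only if $bi+aj=0$ and $i\ne0$.
As $a$ and $b$ are coprime, this forces $i=a$ and $j=-b$.
So the only wall met is $(R,C)$, and it is crossed in the positive direction.
For this wall,
\[
  X_+=R\times R,\qquad X_-=\{0\}\times C,\qquad q=b,\qquad
  \lambda_{R,C}(y')=b-1_{\{L\in R\}}.
\]
By Lemma~\ref{lem:jump}, only $L=0$ contributes.
The table on $\{0\}\times R$ is a single row,
and the jump is $(-1)^b$ times a chamber polynomial for tables on $R\times C$,
evaluated at $(r,c)$.

The point $(r,c)$ is in the closure of that chamber.
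Indeed, for $A\subseteq R$ and $B\subseteq C$ we have $\lambda_{A,B}(r,c)=\ell$,
and a nonzero $\ell$ determines the sign of \eqref{eq:lambda}.
By Lemma~\ref{lem:polynomial}, the value of the polynomial is an actual sum over $\MM(r,c)$.
Each term is $\varphi_0(M)$, where $M$ is an integer matrix with margins $\bar p$
whose restriction to $(R\cup C)\times(R\cup C)$ vanishes outside $R\times C$.
The determinant defining $T(M)$ is triangular, and so
\[
  \varphi_0(M)=(p_0+k-1)\prod_{u\in R\cup C}p_u
  =m\prod_{u\in R}(r_u-1)\prod_{v\in C}(c_v-1).
\]
The total sign is $(-1)^{a+1+b}=(-1)^k$.
Thus the wall $(C,\{0\})$ contributes one half of the right-hand side of \eqref{eq:identity}.

Transposition fixes $\bar x^{s,t}$ and $\bar p$ and interchanges $L$ and $F$.
It maps the wall $(C,\{0\})$ to the wall $(R\cup C,R\cup\{0\})$,
respecting the orientation and the sets $X_\pm$.
The argument above holds for any small generic perturbation
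and, up to its last step, for any weight.
So for the second wall, too, only $L=F=0$ contributes,
and the matrices $M$ that survive are the transposes of the previous ones.
They have the same weight $\varphi_0(M)$ and supply the other half of \eqref{eq:identity}.
\qed

\section{Conclusion}
\label{sec:conclusion}

For every finite observation space,
the optimal e-power against the UMM alternative can be attained to within any $\epsilon$
in expected polynomial time, with no loss of validity.
Under ETH, the largest alphabet size that permits exact computation in polynomial time
is $\log N$ up to a factor of order $\log\log N$.
We have not closed this last gap.

The known algorithms for tables have running times of high degree,
and we do not claim that Algorithm~\ref{alg:UMM} is practical.
It uses them only as subroutines, so any faster counter and sampler can be substituted.
Two extensions remain open.
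One is to the Jeffreys prior,
which gives the entries log-convex weights and so invalidates the proof of Lemma~\ref{lem:Efron}.
The other is to testing one Markov order against the next, as proposed in \cite[Appendix~B]{Vovk},
when the alphabet is large.

\appendix
\section{The exponential lower bound}
\label{app:ETH}

Under ETH there is $\gamma_0>0$ such that the independence number
of graphs with $\nu$ vertices and maximum degree at most 3
cannot be found in time $O(2^{\gamma_0\nu})$ \cite{IPZ,JohnsonSzegedy}.
We reduce this problem to counting tables by way of bin packing.
Lower bounds for packing into a fixed number of bins are known \cite{JKMS,BDW},
and our encoding is a simple one in their spirit.

An \emph{exact packing} of items of positive integer sizes $r_1,\dots,r_a$
into bins of capacities $c_1,\dots,c_b$
is an assignment of the items to the bins that fills every bin exactly.
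Let $m$ be the total size,
and let $P(\mu)$ be the number of exact packings with $\mu_v$ items in bin $v$, $v=1,\dots,b$.

\begin{lemma}\label{lem:packing}
  Fix $b$.
  All the numbers $P(\mu)$ can be computed in time polynomial in $a$ and $\log m$,
  given an oracle for counting $a\times b$ tables with total $abm$.
\end{lemma}

\begin{proof}
  Let $h_s$ be the sum of all monomials of degree $s$ in $y_1,\dots,y_b$, and set
  \[
    \Delta:=\prod_{v<w}(y_v-y_w),
    \qquad
    R_v:=\frac{y_v^{b-1}\Delta}{\prod_{w\ne v}(y_v-y_w)}.
  \]
  These are polynomials of degree at most $b-1$ in each variable.
  Partial fractions give $\Delta h_s=\sum_v y_v^sR_v$.
  With $D:=ab$, it follows that
  \begin{equation}\label{eq:packing}
    \Delta^a\prod_{u=1}^a h_{Dr_u}
    =\sum_{\phi}\prod_{u=1}^a y_{\phi(u)}^{Dr_u}R_{\phi(u)},
  \end{equation}
  where $\phi$ ranges over all assignments of items to bins.
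  The product $\prod_uR_{\phi(u)}$ has degree less than $D$ in each variable.
  So the terms of \eqref{eq:packing} with exponent vector in $Dc+[0,D)^b$
  add up to $y^{Dc}\sum_\mu P(\mu)\prod_vR_v^{\mu_v}$.
  We can compute these terms from the left-hand side with at most $(2D)^b$ queries,
  because the coefficient of $y^{c'}$ in $\prod_uh_{Dr_u}$ is $\CT(Dr,c')$.

  In the lexicographic order,
  the leading monomial of $R_v$ is that of $\Delta$ multiplied by $\prod_{w<v}(y_v/y_w)$.
  These multipliers, for $v=2,\dots,b$, have linearly independent exponent vectors.
  Hence the products $\prod_vR_v^{\mu_v}$ with $\sum_v\mu_v=a$ have distinct leading monomials,
  and the $P(\mu)$ are found from a triangular linear system.
\end{proof}

\begin{proof}[Proof of part \textup{(c)} of Theorem~\ref{thm:exact}]
  Fix a large integer $q$, and take a graph with $\nu$ vertices and maximum degree at most 3.
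  Give each vertex $v$ a set $S_v$ of four \emph{labels}:
  its incident edges and $4-\deg v\ge1$ labels of its own.
  Starting from a proper 4-colouring,
  split the vertices into independent sets $V_1,\dots,V_{4q}$
  of size at most $\lceil\nu/q\rceil$.
  Let $\Lambda_i$ be the union, which is disjoint, of the $S_v$ over $v\in V_i$.
  The \emph{type} of a label is the set of the one or two $i$ for which it belongs to $\Lambda_i$;
  there are at most $16q^2$ types.
  Colour the labels greedily with $8\lceil\nu/q\rceil$ colours
  so that no $\Lambda_i$ contains two labels of the same colour.
  Each colour is then used at most $4q$ times.

  We write numbers in a mixed radix,
  with one digit of base $12q+1$ for each colour
  and one digit of base $12\nu+1$ for each type.
  The size of a label has 1 in the digits of its colour and type and 0 elsewhere.
  The size of a set of labels is the sum of their sizes.
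  The items are the sets $S_v$ and the single labels, at most $5\nu$ in all.
  Each label occurs in at most three items, so no carries arise when items are added.
  For any given $\epsilon>0$ and large enough $q$, the total size satisfies
  \[
    m\le(12q+1)^{8\lceil\nu/q\rceil}(12\nu+1)^{16q^2}=O(2^{\epsilon\nu}).
  \]
  The capacity of bin $i\le4q$ is the size of $\Lambda_i$.
  One more bin has the remaining capacity.

  Suppose that some items fill bin $i\le4q$ exactly.
  The type digits show that all their labels lie in $\Lambda_i$,
  and the colour digits then show that they partition $\Lambda_i$.
  No $S_v$ with $v\notin V_i$ is contained in $\Lambda_i$.
  So for each $v\in V_i$ the bin holds either the item $S_v$ or its four single labels.
  The vertices of the second kind, over all bins, form an independent set $U$,
  because each single edge label is available only once.
  Conversely, each independent set $U$ gives one exact packing,
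  and it has $\nu+3\lvert U\rvert$ items in the first $4q$ bins.
  The numbers $P(\mu)$ therefore determine the independence number.

  By Lemma~\ref{lem:packing} and Proposition~\ref{prop:reduction},
  for large $\nu$ we can find it from polynomially many UMM e-values
  with $k\le10\nu+2$ and $N=O(2^{3\epsilon\nu})$.
  The additional work takes time $2^{O(\epsilon\nu)}$,
  with an absolute constant in the exponent.
  Set $\gamma:=\gamma_0/20$.
  An algorithm for $\UMM$ running in time $O(2^{\gamma k}N^\beta)$, for any constant $\beta$,
  would give total time $O(2^{\gamma_0\nu})$ once $\epsilon$ is small enough.
  This contradicts ETH.

  For the last statement, use interpolation nodes $D\ge2^{\epsilon\nu}$
  in the proof of Proposition~\ref{prop:reduction}.
  Then $2^{\epsilon\nu}\le N=O(2^{3\epsilon\nu})$.
  Hence $k=O(\log N)$, so that $k\le K(N)$ for large $\nu$,
  and a polynomial-time algorithm on such inputs gives the same contradiction.
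\end{proof}

\section{Binary Markov chains of higher order}
\label{app:order}

Let $\mathbf{Z}=\{0,1\}$ and $0\le\rho<N$.
In the Markov compression model of order $\rho$,
a block consists of the sequences that have the same first $\rho$ bits
and the same number of occurrences of each string of length $\rho+1$.
As the alternative we take the uniform mixture of chains of order $\rho+1$:
the first $\rho+1$ bits are uniform,
and the probabilities of 1 after the different strings of length $\rho+1$
are independent and uniform on $[0,1]$.
Although such a chain has $2^{\rho+1}$ states,
the hardness found in Sect.~\ref{sec:exact} does not arise.

\begin{proposition}
  For this null hypothesis and this alternative,
  the optimal e-value \eqref{eq:optimal} can be computed exactly
  in time polynomial in $N$, uniformly in $\rho$.
\end{proposition}

\begin{proof}
  The size of the block is given by the BEST and Matrix-Tree theorems \cite{Whittle}.
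  To find its probability, treat the successive windows of length $\rho+1$ as letters.
  At most $N$ of them occur; let $n$ be their counts.
  The proof of Lemma~\ref{lem:formula} reduces the problem to computing
  \[
    \sum_{L,F}(n_L+1)\sum_M T(M+\one_{(L,F)}).
  \]
  Here $F$ begins with the given $\rho$ bits,
  and $M$ ranges over the tables such that $M+\one_{(L,F)}\in\MM(n,n)$
  and $M$ is supported on the cells $(\alpha s,s\beta)$,
  with $\alpha,\beta\in\{0,1\}$ and $s\in\{0,1\}^\rho$.

  Fix $L$ and $F$.
  Then $M$ splits into subtables of size at most $2\times2$, one for each $s$ that occurs,
  which have given margins and vary independently.
  If some subtable is infeasible, the inner sum is zero.
  Otherwise each subtable is either fixed or runs through an arithmetic progression with step
  $\bigl(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr)$.
  This step has rank one,
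  so the determinant $T$ is an affine function of each subtable separately.
  The inner sum is therefore the product of the lengths of the progressions
  times a single determinant, in which every subtable is set to the midpoint of its progression.
\end{proof}

\end{document}
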